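\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ltr}{\mathcal{L}_{\mathrm{tr}}}
\newcommand{\Lgen}{\mathcal{L}_{\mathrm{gen}}}
\newcommand{\Atr}{\mathcal{A}_{\mathrm{tr}}}
\newcommand{\Agen}{\mathcal{A}_{\mathrm{gen}}}
\newcommand{\tgrok}{\Delta t_{\mathrm{grok}}}
\DeclareMathOperator{\Erf}{Erf}

\title{\textbf{The Grokking Time of Linear Estimators --\\
A Proof by the Mean Value Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model groks when its test accuracy rises long after its training accuracy
has done so. Levi, Beck and Bar-Sinai found this behavior in a linear
teacher-student model with Gaussian inputs, and computed the delay through
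expansions of hypergeometric, incomplete gamma and Lambert functions. We
obtain their formula from one application of the mean value theorem. The
ratio of the two losses is also the decay rate of the generalization loss, and
it converges to the bottom of the spectrum. This determines the delay without
evaluating either loss or either crossing time. We also prove that the losses,
accuracies and crossing times of the random model converge to their predicted
values. The same argument shows that the formula is an upper bound at every
threshold, and extends to vector outputs and weight decay.
\end{abstract}

\section{Introduction}

Fitting a training set and predicting new data are different tasks, and a
learning algorithm need not complete them together. Power et al.~\cite{power}
observed very long gaps between the two in small transformers, and named the
effect \emph{grokking}.

Levi, Beck and Bar-Sinai~\cite{levi} showed that a linear student already
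exhibits such a gap. Their central result concerns gradient flow with learning
rate $\eta_0$, when the ratio $\lambda$ of input dimension to sample size is
less than one. If a prediction counts as correct when its squared error is at
most $\epsilon$, the delay between the training and generalization accuracies
satisfies
\begin{equation}\label{eq:main}
 \lim_{\epsilon\to0}\tgrok
 =\frac{\log\frac{1}{1-\sqrt\lambda}}{2\eta_0(1-\sqrt\lambda)^2}.
\end{equation}
Their derivation writes the training loss as a hypergeometric function and
expands it at late times. It integrates this expansion to an incomplete gamma
function and expands again. It then solves for both crossing times with the
Lambert $W$ function, expands these, and subtracts.

Here we compute the difference of the two times directly. Our contributions are
the following.
\begin{itemize}
 \item We replace the whole calculation just described by one exact identity
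 and one inequality, \eqref{eq:identity} and \eqref{eq:edge} below. They use
 only the position of the lower spectral edge.
 \item We prove the steps that \cite{levi} treats as approximations: the
 replacement of the losses by spectral averages, and the Gaussian law of the
 training residuals. As in \cite{levi}, the only input from random matrix
 theory is the Marchenko--Pastur law.
 \item The identity gives more than the limit:
 \begin{itemize}
  \item an upper bound at every threshold, and the first correction in
  $\epsilon$;
  \item the delay for vector outputs and for small weight decay;
  \item the delay between the losses for non-Gaussian inputs, and for
  thresholds that shrink with the dimension.
 \end{itemize}
\end{itemize}

\section{Related work}

\paragraph{Grokking}
The use of an error threshold to turn regression into classification comes from
Liu, Michaud and Tegmark~\cite{liu}. Solvable models of grokking include local
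rule learning~\cite{zunkovic} and logistic regression near
separability~\cite{beck}. More recently, delays have been proved for
overparameterized ridge regression~\cite{xu}, for a bilinear model with
nuisance features~\cite{gning}, and for models with a few spectral
modes~\cite{amir}. Those results concern other models or regimes.

The closest work is \cite{levi} itself, which contains the only derivation of
\eqref{eq:main} that we know. The model and the formulas in our main theorem
are theirs. They also record that the training loss is proportional to the
derivative of the generalization loss, and use this to integrate their
late-time expansion. Our observation is that this relation, applied between the
two crossing times, makes the expansions unnecessary.

\paragraph{Gradient Flow for Least Squares}
Spectral formulas for learning curves are standard; see Advani, Saxe and
Sompolinsky~\cite{advani} and, for rigorous limits, Ali, Kolter and
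Tibshirani~\cite{ali}. Paquette et al.~\cite{paquette} deduce the concentration
of halting times from that of the optimization trajectory. Our treatment of the
losses follows this line of work. The ratio of the losses is a Rayleigh
quotient, and its convergence to an extreme point of the spectrum is the
principle of the power method. The same quotient serves as a decay rate for
parabolic equations, for example in Foias and Saut~\cite{foias}. We also use
the classical representation of a uniform direction as a normalized Gaussian
vector.

\section{Dynamics of the linear teacher-student model}

Let $X\in\R^{N\times d}$ have independent standard normal entries. Its rows
$x_i^\top$ are the training inputs, and $\Sigma=X^\top X/N$ is their empirical
covariance. We let $d,N\to\infty$ with $d/N\to\lambda\in(0,\infty)$. Limits of
random quantities are in probability.

We use the Marchenko--Pastur theorem~\cite{mp,bai} in the following form. If
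$\nu_1,\dots,\nu_d$ are the eigenvalues of $\Sigma$ and $f$ is bounded and
continuous on $[0,\infty)$, then $d^{-1}\sum_j f(\nu_j)\to\E f(\nu)$, where
$\nu$ has the law
\begin{equation}\label{eq:mp}
 \Big(1-\frac1\lambda\Big)^{+}\delta_0
 +\frac{\sqrt{(b-\nu)(\nu-a)}}{2\pi\lambda\nu}\,\mathbf 1_{[a,b]}(\nu)\,d\nu,
 \qquad a=(1-\sqrt\lambda)^2,\quad b=(1+\sqrt\lambda)^2 .
\end{equation}
This law has mean $1$. Throughout, $\E$ denotes the average over $\nu$.

\subsection{The basic model: one output, no weight decay}\label{sec:basic}

The teacher $T$ and the initial student $S_0$ are $\mathcal N(0,I/(2d))$
vectors in $\R^d$, independent of each other and of $X$. With $D=S-T$, the
losses are
\[
 \Ltr=\frac1N\|XD\|^2=D^\top\Sigma D,\qquad \Lgen=\|D\|^2 .
\]
The gradient flow is $dD/dt=-2\eta_0\Sigma D$. We measure time by
$\tau=4\eta_0t$, so that
\[
 D(\tau)=e^{-\Sigma\tau/2}D_0,\qquad D_0\sim\mathcal N(0,I/d).
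\]
For a threshold $\epsilon>0$, the training accuracy $\Atr$ is the fraction of
indices $i$ with $(x_i^\top D)^2\le\epsilon$. The generalization accuracy
$\Agen$ is the probability, given $D$, that $(x^\top D)^2\le\epsilon$ for a
fresh standard Gaussian input $x$. Let $t^*_{\mathrm{tr}}$ and
$t^*_{\mathrm{gen}}$ be the first times $t$ at which these accuracies are at
least $p_*=\Erf(\sqrt2)\approx0.95$. Finally, put
\[
 F(\tau)=\E[\nu e^{-\nu\tau}],\qquad G(\tau)=\E[e^{-\nu\tau}].
\]
Both functions are continuous, positive and strictly decreasing, with
$F(0)=G(0)=1$. Their limits at infinity are $0$ and $(1-1/\lambda)^+$.

The following is a precise statement of the main result of
\cite[Eqs.~(8)--(12)]{levi}.

\begin{theorem}
In the basic model, the following hold.
\begin{enumerate}
 \item[(i)] For each $\tau\ge0$, $\Ltr\to F(\tau)$ and $\Lgen\to G(\tau)$.
 \item[(ii)] For each $\tau\ge0$ and $\epsilon>0$,
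 \[
  \Atr\to\Erf\sqrt{\frac{\epsilon}{2F(\tau)}},\qquad
  \Agen\to\Erf\sqrt{\frac{\epsilon}{2G(\tau)}} .
 \]
 \item[(iii)] If $\lambda<1$ and $0<\epsilon<4$, then
 $t^*_{\mathrm{gen}}-t^*_{\mathrm{tr}}$ converges to a deterministic number
 $\tgrok$, which satisfies \eqref{eq:main}.
 \item[(iv)] $F(\tau)=e^{-(1+\lambda)\tau}\,{}_0F_1(2;\lambda\tau^2)$. If
 $\lambda<1$, then as $t\to\infty$,
 \[
  F\sim\frac{e^{-4\eta_0(1-\sqrt\lambda)^2t}}
            {16\sqrt\pi\,\lambda^{3/4}(\eta_0t)^{3/2}},
  \qquad G\sim\frac{F}{(1-\sqrt\lambda)^2}.
 \]
\end{enumerate}
\end{theorem}

We prove (i)--(iii) in order. Part (iv) is not needed for them, and is checked
in Appendix~\ref{app:late}.

\subsubsection{The two losses}\label{sec:loss}

Given $X$, the coordinates of $D_0$ in an orthonormal eigenbasis of $\Sigma$
are $g_j/\sqrt d$, with $g_j$ independent standard normals. Each loss therefore
equals
\begin{equation}\label{eq:sum}
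 \frac1d\sum_{j=1}^d g_j^2f(\nu_j),
\end{equation}
where $f(\nu)=\nu e^{-\nu\tau}$ or $f(\nu)=e^{-\nu\tau}$. For $\tau>0$ both
functions are bounded. Given $X$, the sum has mean $d^{-1}\sum_jf(\nu_j)$ and
variance at most $2\|f\|_\infty^2/d$. It converges to $\E f(\nu)$ by
Chebyshev's inequality and the Marchenko--Pastur theorem. At $\tau=0$, the
variables $\Lgen$ and $\Ltr/\Lgen$ have laws $\chi^2_d/d$ and $\chi^2_N/N$, and
both tend to $1$. This proves (i).

\subsubsection{The two accuracies}\label{sec:acc}

Given $D$, the error on a fresh input is $\mathcal N(0,\Lgen)$. Hence
$\Agen=\Erf\sqrt{\epsilon/(2\Lgen)}$ exactly.

The training residuals $z=XD$ need a different argument, because $D$ depends on
$X$. Replacing $X$ by $OX$, with $O$ a fixed orthogonal matrix, preserves the
law of $X$ and leaves $\Sigma$ and $D$ unchanged. So the law of $z$ is rotation
invariant. Thus $z$ has the law of $\sqrt{N\Ltr}\,w/\|w\|$, where $w$ is an
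independent standard Gaussian vector in $\R^N$. The factor multiplying $w$
tends to $\sqrt{F(\tau)}$. The Glivenko--Cantelli theorem for the $|w_i|$ now
gives, for each $y>0$,
\begin{equation}\label{eq:cdf}
 Q(\tau,y):=\frac1N\#\{i:|z_i(\tau)|\le y\}
 \longrightarrow\Erf\frac{y}{\sqrt{2F(\tau)}} .
\end{equation}
Taking $y=\sqrt\epsilon$ proves (ii).

\subsubsection{The grokking time}\label{sec:time}

Let $\lambda<1$ and $0<\epsilon<4$. The limiting accuracies reach $p_*$ at the
unique times $s,u>0$ with
\[
 F(s)=G(u)=\epsilon/4 .
\]
Put $\tgrok=(u-s)/(4\eta_0)$. Since $G'=-F$, the ratio
\[
 r=F/G=-(\log G)'
\]
is also the decay rate of $G$. Now $r(s)=G(u)/G(s)$. Taking logarithms and
applying the mean value theorem to $\log G$ gives
\begin{equation}\label{eq:identity}
 \boxed{\;u-s=\frac{\log(1/r(s))}{r(\xi)}\;}
 \qquad\text{for some $\xi$ between $s$ and $u$.}
\end{equation}
The law of $\nu$ has support $[a,b]$, with $a>0$. For any $\delta>0$, splitting
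the numerator below at $\nu=a+2\delta$ gives
\begin{equation}\label{eq:edge}
 0\le r(\tau)-a=\frac{\E[(\nu-a)e^{-\nu\tau}]}{\E[e^{-\nu\tau}]}
 \le2\delta+\frac{b\,e^{-(a+2\delta)\tau}}
                 {e^{-(a+\delta)\tau}\Pr(\nu\le a+\delta)} .
\end{equation}
Hence $r(\tau)\to a$ as $\tau\to\infty$. When $\epsilon\to0$, both $s$ and $u$
tend to infinity, and so does $\xi$. Therefore
\[
 \tgrok\longrightarrow\frac{\log(1/a)}{4\eta_0a},
\]
which is \eqref{eq:main} because $a=(1-\sqrt\lambda)^2$.

\paragraph{The Random Crossing Times:}
To finish (iii) we show that $4\eta_0t^*_{\mathrm{gen}}\to u$ and
$4\eta_0t^*_{\mathrm{tr}}\to s$. The first limit follows from (ii), since
$\Agen$ is nondecreasing in time and its limit is strictly increasing. Part
(ii) also shows that, at any fixed time after $s$, we have $\Atr>p_*$ with
probability tending to one. As $\Atr$ need not be monotone, we must still
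exclude a crossing in $[0,s']$ for each fixed $s'\in(0,s)$.

Apply the inequality $(p-q)^2\le p^2-q^2$, valid for $p\ge q\ge0$, to the decay
factor of each eigenmode. It gives
\[
 \frac1N\|z(\tau)-z(\tau')\|^2\le\Ltr(\tau)-\Ltr(\tau')\qquad(\tau\le\tau').
\]
Choose $\delta>0$ with
$\Erf\big((\sqrt\epsilon+\delta)/\sqrt{2F(s')}\big)+\delta<p_*$. Divide
$[0,s']$ into finitely many intervals $[\tau_j,\tau_{j+1}]$, on each of which
$F$ drops by at most $\delta^3$. Markov's inequality bounds the fraction of
residuals that have moved by more than $\delta$ since time $\tau_j$, so
\[
 \sup_{\tau_j\le\tau\le\tau_{j+1}}\Atr(\tau)
 \le Q(\tau_j,\sqrt\epsilon+\delta)
    +\frac{\Ltr(\tau_j)-\Ltr(\tau_{j+1})}{\delta^2}.
\]
By (i) and \eqref{eq:cdf}, each of these finitely many bounds converges to a
number below $p_*$. This completes the proof of (iii).\qed

\paragraph{Finite Thresholds and Initialization:}
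Since $\E\nu=1$, we have $G-F=\E[(1-\nu)(e^{-\nu\tau}-e^{-\tau})]>0$ for
$\tau>0$. Thus $a\le r<1$, and \eqref{eq:identity} gives
\[
 0<\tgrok\le\frac{\log(1/a)}{4\eta_0a}
 \qquad\text{for every }\epsilon\in(0,4).
\]
The first correction in $\epsilon$ is computed in Appendix~\ref{app:late}.
Multiplying $S_0$ by $\alpha$ multiplies the covariance of $D_0$ by
$(1+\alpha^2)/2$. As noted in \cite{levi}, this amounts to a change of
$\epsilon$, so it does not affect \eqref{eq:main}.

\subsubsection{Interpretation}

The edge $a$ appears twice in $\log(1/a)/a$ because $r$ has two meanings. When
the training loss reaches the threshold, the generalization loss is larger by
the factor $1/r$. It then sheds this factor at rate $r$. At late times only the
slowest modes remain, and $r$ is close to $a$. The power $t^{-3/2}$ in part
(iv), which leads to the Lambert function in \cite{levi}, is common to both
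losses and never has to be computed.

\subsection{The effect of the output dimension}

Fix an output dimension $k$. Following \cite{levi}, let $S_0$ and $T$ be
$d\times k$ matrices with independent $\mathcal N(0,1/(2dk))$ entries. The
losses are $k^{-1}\operatorname{Tr}D^\top\Sigma D$ and
$k^{-1}\operatorname{Tr}D^\top D$, and the flow is
$D=e^{-\Sigma\tau/(2k)}D_0$. An input is classified correctly if
$k^{-1}\|D^\top x\|^2\le\epsilon$.

For a fixed unit vector $v$, the vector $\sqrt k\,Dv$ is the basic model at
time $\tau/k$. By (i) and polarization, $D^\top\Sigma D$ and $D^\top D$
converge to $LI_k$, with $L=F(\tau/k)/k$ and $L=G(\tau/k)/k$ respectively.
These values of $L$ are the limiting losses.

By rotation invariance, $Z=XD$ has the law of
$W(W^\top W)^{-1/2}(Z^\top Z)^{1/2}$, where $W$ is an independent standard
Gaussian $N\times k$ matrix. The matrix multiplying $W$ tends to
$\sqrt L\,I_k$. The error on a fresh input is $\mathcal N(0,D^\top D)$. Hence
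each accuracy converges, with the corresponding $L$, to
\[
 \Pr\Big(\chi_k^2\le\frac{k\epsilon}{L}\Big)
 =1-\frac{\Gamma\big(k/2,\,k\epsilon/(2L)\big)}{\Gamma(k/2)} .
\]
This proves \cite[Eq.~(13)]{levi}. The argument for the random crossing times
applies with the row norms of $Z/\sqrt k$ in place of $|z_i|$. For small
$\epsilon$ the limiting times satisfy $F(s/k)=G(u/k)=c_k\epsilon$, where
$c_k>0$ depends only on $k$. By Section~\ref{sec:time}, the delay tends to $k$
times \eqref{eq:main} as $\epsilon\to0$.

\subsection{The effect of regularization}\label{sec:wd}

Return to one output and add weight decay $\gamma>0$, so that
$dS/dt=-2\eta_0\Sigma(S-T)-\eta_0\gamma S$. With $c=\gamma/2$ and
$M=\Sigma+cI$, the solution is
\[
 D=e^{-M\tau/2}S_0-M^{-1}\big(\Sigma e^{-M\tau/2}+cI\big)T .
\]
Given $X$, its coordinates in the eigenbasis are independent centered
Gaussians. For $\tau>0$ each loss again has the form \eqref{eq:sum} with $f$
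bounded, and so converges to
\begin{equation}\label{eq:wd}
 \frac12\,\E\bigg[q\,\Big(e^{-m\tau}
   +\Big(\frac{\nu e^{-m\tau/2}+c}{m}\Big)^2\Big)\bigg],\qquad m=\nu+c,
\end{equation}
where $q=\nu$ for training and $q=1$ for generalization. This is
\cite[Eq.~(15)]{levi}. The argument of Section~\ref{sec:acc} still expresses
the accuracies through the losses.

The losses now level off at positive plateaus, so the limit $\epsilon\to0$ is
not available. For $\lambda<1$, \cite[Eq.~(16)]{levi} states the delay
\begin{equation}\label{eq:wdtime}
 \frac{\log(1+\sqrt\lambda)}{2\eta_0(1-\sqrt\lambda)^2}.
\end{equation}
We prove this formula under the following interpretation, which is ours. Fix
$K>1$, and stop each limiting loss when it equals $K$ times its own plateau. As
$\gamma\to0$, the difference of the two stopping times, measured in $t$, tends
to \eqref{eq:wdtime}. The proof is in Appendix~\ref{app:wd}.

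\section{Generalizations}

In this section we return to the basic model with $\lambda<1$, and measure the
delay between the times at which the two \emph{losses} reach $\epsilon/4$.

\subsection{Non-Gaussian inputs}

The Marchenko--Pastur theorem holds whenever the entries of $X$ are independent
copies of one variable with mean zero and variance one~\cite[Chapter~3]{bai}.
For $\tau>0$, Section~\ref{sec:loss} uses nothing else about the law of $X$.
The losses are monotone, so their crossing times converge to $s$ and $u$. Hence
\eqref{eq:main} holds for all such inputs.

\subsection{Thresholds that shrink with the dimension}

In \eqref{eq:main} the dimension tends to infinity before $\epsilon$ tends to
zero. For Gaussian inputs, the delay between the losses has the same limit
along \emph{every} sequence $\epsilon_d\to0$. Here we use Silverstein's theorem
that the least eigenvalue $\nu_{\min}$ of $\Sigma$ converges to
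$a$~\cite{silverstein}.

The relation $d\Lgen/d\tau=-\Ltr$ is exact, so \eqref{eq:identity} holds at
finite $d$ with $\hat r=\Ltr/\Lgen$ in place of $r$. The ratio $\hat r$ is the
mean of the $\nu_j$ under weights proportional to $g_j^2e^{-\nu_j\tau}$. Its
derivative is minus their variance, so it is nonincreasing. Fix $\tau_0$. By
(i), both crossing times exceed $\tau_0$ with probability tending to one. Both
values of $\hat r$ in \eqref{eq:identity} then lie in
$[\nu_{\min},\hat r(\tau_0)]$, whose endpoints converge to $a$ and $r(\tau_0)$.
Letting $\tau_0\to\infty$ proves the claim.

\section{Discussion}

The grokking time of the linear model follows from two facts. The training loss
is minus the derivative of the generalization loss, and their ratio converges
to the bottom of the spectrum. Rotation invariance then carries the result from
losses to accuracies. This supports the conclusion of \cite{levi} that nothing
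qualitative changes in the student when it groks.

We have not treated the two-layer and nonlinear networks of \cite{levi}, which
are studied there approximately and by experiment. Nor have we treated its
qualitative remarks on label noise, on large output dimension, and on the delay
under weight decay when $\lambda>1$. The proof uses the isotropy of the test
inputs through the relation $G'=-F$. It would be useful to find a substitute
for this relation when the inputs are correlated.

\appendix

\section{Derivation of the closed form and the late-time losses}
\label{app:late}

We prove part (iv). The substitution $\nu=1+\lambda+2\sqrt\lambda\,x$ in
\eqref{eq:mp} gives
\[
 e^{(1+\lambda)\tau}F(\tau)
 =\frac2\pi\int_{-1}^1e^{-2\sqrt\lambda\,\tau x}\sqrt{1-x^2}\,dx
 =\sum_{n\ge0}\frac{(\lambda\tau^2)^n}{n!\,(n+1)!}
 ={}_0F_1(2;\lambda\tau^2).
\]
Here we expanded the exponential and used the beta integral
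$\frac2\pi\int_{-1}^1x^{2n}\sqrt{1-x^2}\,dx=\frac{(2n)!}{4^nn!(n+1)!}$.

For $\lambda<1$, substitute $\nu=a+y/\tau$ instead. Since $b-a=4\sqrt\lambda$,
dominated convergence gives
\begin{equation}\label{eq:laplace}
 F(\tau)=\frac{e^{-a\tau}}{2\pi\lambda\tau^{3/2}}
 \int_0^\infty\sqrt{(4\sqrt\lambda-y/\tau)^+}\,\sqrt y\,e^{-y}\,dy
 \sim\frac{e^{-a\tau}}{2\sqrt\pi\,\lambda^{3/4}\tau^{3/2}} .
\end{equation}
Also $G=F/r\sim F/a$ by \eqref{eq:edge}. Setting $\tau=4\eta_0t$ proves
(iv).\qed

\paragraph{The First Correction to the Delay:}
The same substitution expresses $G$ and $F-aG$ by the integral in
\eqref{eq:laplace}, with the extra factors $1/(a+y/\tau)$ and
$(y/\tau)/(a+y/\tau)$ respectively. By dominated convergence,
$\tau(r-a)\to\Gamma(5/2)/\Gamma(3/2)=3/2$. As $\epsilon\to0$,
\eqref{eq:laplace} gives $as\sim\log(1/\epsilon)$, while $\xi-s$ stays bounded.
Both $r(s)$ and $r(\xi)$ are therefore
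$a\big(1+\frac{3+o(1)}{2\log(1/\epsilon)}\big)$, and \eqref{eq:identity}
becomes
\[
 \tgrok=\frac1{4\eta_0a}
 \bigg[\log\frac1a-\frac{3\big(1+\log(1/a)\big)+o(1)}{2\log(1/\epsilon)}\bigg].
\]
The refined formula in \cite[Appendix~B]{levi} expands to this expression with
$\log(1/a)$ in place of $1+\log(1/a)$. The extra term is lost there when $G$ is
replaced by $F/a$. The limit \eqref{eq:main} is unaffected.

\section{Derivation of the delay with weight decay}\label{app:wd}

Let $\lambda<1$. Write $H=F$ when $q=\nu$, and $H=G$ when $q=1$. Expanding the
square splits \eqref{eq:wd} as $P+U(\tau)+V(\tau)$, where
\[
 P=\frac{c^2}{2}\E\Big[\frac{q}{m^2}\Big],\qquad
 U=\frac12\E\Big[q\Big(1+\frac{\nu^2}{m^2}\Big)e^{-m\tau}\Big],\qquad
 V=c\,\E\Big[\frac{q\nu}{m^2}e^{-m\tau/2}\Big].
\]
The loss decreases strictly from $1$ to the plateau $P$. The substitution
$\nu\mapsto ab/\nu$ in \eqref{eq:mp} gives
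$\E\nu^{-j-1}=(ab)^{-j-1/2}\,\E\nu^j$, and $ab=(1-\lambda)^2$. Taking $j=0,1$,
we find that as $\gamma\to0$,
\[
 P_{\mathrm{tr}}\sim\frac{\gamma^2}{8(1-\lambda)},\qquad
 P_{\mathrm{gen}}\sim\frac{\gamma^2}{8(1-\lambda)^3}.
\]
(These appear in \cite[Eq.~(16)]{levi} with $4$ in place of $8$. Only their
ratio matters here.)

For small $c$, each stopping time $\tau$ is the unique solution of
$U+V=(K-1)P$, and the right side has order $c^2$. The bounds
\[
 \tfrac12e^{-(b+c)\tau}\le U+V\le2e^{-a\tau/2}
\]
show that $\tau$ has order $\log(1/c)$. So $\tau\to\infty$ and $c\tau\to0$,
which gives $H(\tau)\sim U=O(c^2)$. By part (iv),
$H(\tau/2)=o\big(\sqrt{H(\tau)}\big)$, and hence
$V\le(c/a)H(\tau/2)=o(c^2)$. It follows that $H(\tau)\sim(K-1)P$.

The training and generalization stopping times $s$ and $u$ therefore satisfy
$F(s)/G(u)\to(1-\lambda)^2$. The mean value theorem for $\log G$ gives, for
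some $\xi$ between them,
\[
 u-s=\frac1{r(\xi)}\log\frac{F(s)}{r(s)\,G(u)}
 \longrightarrow\frac1a\log\frac{(1-\lambda)^2}{a}
 =\frac{2\log(1+\sqrt\lambda)}{a}.
\]
Dividing by $4\eta_0$ gives \eqref{eq:wdtime}.\qed

\end{document}
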